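# Path-Norm Limits of Shallow Diffusion Samplers: Critical Smoothness, Lower Bounds, and Exact Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a diffusion sampler can reproduce a smooth density on $\mathbb R^d$, $d\ge3$, when every step uses a shallow ReLU network of path norm at most $M$. The widths, the number and sizes of the steps, and the training method are unrestricted. For smoothness $k<(d+5)/2$, the worst-case total-variation error is, up to logarithmic factors,
$$M^{-k/\min\{2,\ (d+5)/2-k\}}.$$
For $k\ge(d+5)/2$, a budget polylogarithmic in the inverse accuracy suffices. Liu, Yang and Zhu recently proved a polynomial sampling rate with polylogarithmic budgets, assuming $\lceil(d+5)/2\rceil$ derivatives. Our lower bound shows that this number is exactly the one required. With one derivative fewer, there is a fixed density for which every sampler with such a budget converges at best at a polylogarithmic rate. The bound concerns the generated distribution itself and does not assume that the networks approximate scores. We also obtain the minimax risk as a joint function of sample size and budget.

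## 1 Introduction

A diffusion sampler turns Gaussian noise into data through a sequence of noisy updates. For the Ornstein–Uhlenbeck (OU) model, the exponential integrator is
$$Y_{j+1}=e^{h_j}Y_j+2(e^{h_j}-1)f_j(Y_j)+\sqrt{e^{2h_j}-1}\,\xi_j,\qquad 0\le j<N,\tag{1}$$
where $Y_0,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. Ordinarily $f_j$ estimates the score of the noised data.

Liu, Yang and Zhu [LYZ26] fit each $f_j$ by denoising score matching (DSM) over shallow ReLU networks. With $n$ samples and a path-norm budget polylogarithmic in $n$, they obtain total-variation error $\widetilde O(n^{-(d+3)/(4d+6)})$. This is the classical density-estimation rate for smoothness $(d+3)/2$, yet their theorem requires $\lceil(d+3)/2\rceil+1$ derivatives of the density. The extra derivative enters when the score is placed in a Sobolev space. One might hope to remove it by analyzing the generated distribution directly.

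We address two questions. Can the extra derivative be removed? More generally, what accuracy does a budget $M$ permit at each smoothness level?

### 1.1 Main Results and Contributions

Write
$$k_\star:=\frac{d+5}2,\qquad \omega:=\min\{2,\ k_\star-k\}\quad\text{for }0<k<k_\star.$$

**A lower bound for the generated distribution.** For $d\ge3$ and $k<k_\star$, we construct one $k$-smooth density that lies at distance at least $M^{-k/\omega}$, up to logarithms, from the output of every sampler (1) with budget $M$ (Theorem 1). The density is within a factor of two of the standard Gaussian density and agrees with it outside a cube.

A lower bound for score approximation would not imply this. The sampler composes arbitrarily many networks, their errors may cancel, and they need not resemble scores.

**Matching constructions.** Theorem 2 attains the exponent for every $k$. Up to logarithms, the budget needed for accuracy $\varepsilon$ is as follows.

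| Smoothness | Budget | Attained by |
|---|---|---|
| $k\ge(d+5)/2$ | $1$ | reverse diffusion of a smoothed density |
| $(d+1)/2\le k<(d+5)/2$ | $\varepsilon^{-(k_\star-k)/k}$ | the same construction |
| $0<k<(d+1)/2$ | $\varepsilon^{-2/k}$ | sampling a dilated density, then contracting |

In the last regime the optimal exponent is independent of $d$ and strictly better than the one given by the score construction.

**Implications for estimation.** For $d\ge3$, the smoothness order in [LYZ26] cannot be lowered. Under the same assumptions with one derivative fewer, no polylogarithmic budget gives any polynomial rate, whatever the training method (Corollary 1). The minimax risk under budget $M$ is $n^{-k/(2k+d)}+M^{-k/\omega}$ up to logarithms (Corollary 2).

### 1.2 Related Work

**Norm-Constrained Shallow Networks.** Extending Bach [Bac17], Yang and Zhou [YZ23] show that one network of norm $M$ approximates $C^s$ functions, $s<(d+3)/2$, at the rate $M^{-2s/(d+3-2s)}$, which is optimal up to logarithms. This is the closest static analogue of our result. The entropy of the network class is determined in [SX24], and the critical Sobolev embedding is proved in [MSX24].

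**Transport by Neural Drifts.** Approximation by neural diffusions and flows is studied in [TR19, EMW22]. Ruiz-Balet and Zuazua [RZ23] bound the size of a control from below by the entropy gap between two densities. Dogariu and Bruna [DB26] exhibit targets whose denoising drifts need Barron norm $d^{\Omega(\varepsilon^{-4/5})}$ at accuracy $\varepsilon$, although a much cheaper transport exists. Their lower bound applies to drifts close to the denoising drift. Ours is in fixed dimension and applies to all drifts within the budget.

**Statistical Benchmarks.** Diffusion models with deep score networks attain nearly minimax rates for smooth densities [OAS23, FL25]. The obstruction found here belongs to the norm-constrained shallow architecture.

**Proof Techniques.** We use Maurey's sampling argument [Pis81] after projecting out a finite-dimensional space, as is customary for the entropy of convex hulls [BP90, SX24]. The coupling in Lemma 3 is that of Arnaudon, Thalmaier and Wang [ATW06]. The positive deconvolution in Theorem 2(b) follows an idea from Gaussian-mixture approximation [KRV10].

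### 1.3 Organization

Section 2 fixes the model. Section 3 describes the distributions a sampler can generate, and Section 4 derives the lower bound. Section 5 gives the constructions, and Section 6 treats estimation. The longer proofs are in the appendices.

## 2 Problem Setup

### 2.1 Shallow Networks and Samplers

Let $\sigma(u)=\max\{u,0\}$ and $\widetilde x=(x,1)$. Let $\mathcal F_M$ consist of the maps $f:\mathbb R^d\to\mathbb R^d$ each of whose coordinates is a finite sum
$$\sum_l a_l\,\sigma(\theta_l\cdot\widetilde x),\qquad \theta_l\in\mathbb S^d,\quad\sum_l|a_l|\le M.$$
This is the class of [LYZ26] with unrestricted width. It contains the identity when $M\ge2$, and its members satisfy
$$\operatorname{Lip}(f)\le\sqrt d\,M,\qquad |f(x)|\le\sqrt d\,M(1+|x|).$$
We write $\|f\|_{\mathcal B}\le M$ if every coordinate of $f$ equals $\int\sigma(\theta\cdot\widetilde x)\,\nu(\mathrm d\theta)$ on $\mathbb R^d$ for a signed measure with $|\nu|(\mathbb S^d)\le M$.

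Let $\mathcal G(M)$ be the set of laws of $Y_N$ in (1), over all $N$, all $h_j>0$ and all $f_j\in\mathcal F_M$. Define
$$\mathcal E(p,M):=\inf_{q\in\mathcal G(M)}\operatorname{TV}(p,q).$$

### 2.2 Data Distributions

Let $\varphi$ be the standard Gaussian density and $\Omega_R$ the centered ball of radius $R$. For $k=r+a$ with $r\in\mathbb N_0$ and $a\in(0,1]$, let $C^k$ denote the Hölder space $C^{r,a}$. The class $\mathcal P_k(H)$ consists of the densities $p=\varphi e^V$ with
$$\|V\|_{C^k(\Omega_R)}\le HR^H,\qquad\int_{|x|>R}p\le He^{-R^2/H}\qquad(R\ge1).$$

For integer $k$, we say that $p$ satisfies the *LYZ conditions of order $k$* if it is bounded, sub-Gaussian, belongs to $W^{k,1}$, and for some $A,\kappa$ obeys
$$|\partial^\nu p(x)|\le A^{|\nu|}(1+|x|)^{\kappa|\nu|}p(x),\qquad1\le|\nu|\le k.$$
These are Assumptions 1–4 of [LYZ26], whose rates use $k=\lceil k_\star\rceil$.

The conditions imply $p\in\mathcal P_k(H)$ for some $H$. Indeed, $\log(p+\epsilon)$ is locally Lipschitz uniformly in $\epsilon>0$, so $p>0$. The derivatives of $\log p$ are then polynomials in the ratios $\partial^\nu p/p$.

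## 3 Structure of the Generated Distributions

In this section $d\ge3$ and constants depend only on $d$. Fix $M\ge4$ and $\tau>0$ with
$$40\sqrt d\,M\tau\le1,\tag{2}$$
and put $\Lambda=\log(1/\tau)$. For a measure $\mu$, a kernel $Q$ and a function $g$, we use the notation $\mu Q$, $Qg$ and $\mu g=\int g\,\mathrm d\mu$.

### 3.1 The Final Time Window

Set $v_j=e^{2h_j}-1$ and $b_j=(\mathrm{id}+2f_j)/(e^{h_j}+1)\in\mathcal F_{2M}$. Then (1) reads
$$Y_{j+1}=Y_j+v_jb_j(Y_j)+\sqrt{v_j}\,\xi_j.$$
We may assume $\sum_jv_j\ge1$. To arrange this, prepend the step with $e^{2h}=2$ and $f(x)=-e^hx/(2(e^h-1))$. It lies in $\mathcal F_4$ and outputs a standard Gaussian vector.

Define times by $t_N=\tau$ and $t_{j+1}-t_j=v_j$. For a Brownian motion $W$, let $Z_{t_0}=Y_0$ and
$$Z_t=Z_{t_j}+v_jb_j(Z_{t_j})+W_t-W_{t_j},\qquad t_j<t\le t_{j+1}.$$
Thus $Z$ is a Brownian motion that jumps just after each $t_j$, and $Z_\tau$ has the output law. Denote its transition kernels by $Q_{s,t}$. By (2),
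$$\sum_{j:\,t_j\ge-\tau}\operatorname{Lip}(v_jb_j)\le2\sqrt d\,M\sum_{j:\,t_j\ge-\tau}v_j\le\frac1{10}.\tag{3}$$

On $[0,\tau]$ we also use a continuous interpolation. For $s\in[t_j,t_{j+1})$ with $t_j\ge0$, put $b_s=b_j$ and $\underline s=t_j$. Before the first nonnegative grid time, put $b_s=0$ and $\underline s=0$. We call $(b_s,\underline s)_{s\le\tau}$ a *control*. With $W_0=0$, its *flow* is
$$X_t(x,W)=x+W_t+\int_0^tb_s(X_{\underline s})\,\mathrm ds,$$
and $X_\tau(x,\cdot)$ has law $Q_{0,\tau}(x,\cdot)$.

Let $\mathcal X$ be the set of all such flows, over all grids. Put $\Gamma=[-2d,2d)^d$ and
$$\|U\|^2:=\int_\Gamma\mathbb E|U(x,W)|^2\,\mathrm dx,\qquad\rho(X,X'):=\sup_{0\le t\le\tau}\|X_t-X_t'\|.$$

### 3.2 Entropy of Stochastic Flows

**Lemma 1 (Neurons along one flow).** *Fix $X\in\mathcal X$. Let $\mathcal A_X$ be the convex hull of the functions $\pm\sigma(\theta\cdot\widetilde X_s)$, with $\theta\in\mathbb S^d$ and $s\in[0,\tau]$. For $\tau^{(d+3)/4}\le\eta\le1$, the set $\mathcal A_X$ can be partitioned into at most $\exp(C\Lambda\eta^{-2d/(d+3)})$ sets of diameter at most $C\eta$.*

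In this range of $\eta$, the extra parameter $s$ and the dependence on the Brownian path leave the entropy exponent of a single network unchanged.

**Lemma 2 (Entropy of flows).** *The set $\mathcal X$ can be partitioned into at most $\exp(C\Lambda^3\tau^{-d/2})$ sets of $\rho$-diameter at most $C\Lambda M\tau^{(d+7)/4}$.*

*Sketch of proof.* Freeze the flow inside the drift integral and apply Lemma 1 on dyadic time intervals. Picard iteration then refines the partition. ∎

### 3.3 The Influence of Earlier Steps

The law of $Z_0$ results from an arbitrarily long computation. The next three lemmas limit how it affects the output.

**Lemma 3 (Smoothing).** *Let $-\tau\le s<t\le\tau$, $Q=Q_{s,t}$ and $a=4|x-x'|^2/(t-s)$. For bounded measurable $g$,*
$$(Qg(x))^2\le e^aQ(g^2)(x'),\qquad|Qg(x)-Qg(x')|\le\sqrt{e^a-1}\,\|g\|_\infty,\qquad\int Q|g|\le C\int|g|.$$

**Lemma 4 (Spreading).** *Suppose the output law is within $\varepsilon$ in total variation of a density $p\le1$. Then the law $\mu$ of $Z_0$ satisfies*
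$$\mu|g|\le C\|g\|_{L^2(\mathbb R^d)}+4\varepsilon\|g\|_\infty.$$

**Lemma 5 (Approximate rank).** *For each control there is a linear space $E$ of finite signed measures, with $\dim E\le C\Lambda^{1+d/2}\tau^{-d/2}$, that has the following property. For every probability measure $\mu$, some $e\in E$ satisfies*
$$|\mu Q_{0,\tau}g-eg|\le C\tau^{(d+7)/4}$$
*for all $g$ supported in $[0,1]^d$ with $\|g\|_\infty\le1$.*

Together, these lemmas place every well-approximated density near one of a limited number of linear spaces.

**Proposition 1.** *There is a family $\mathfrak E$ of at most $\exp(C\Lambda^3\tau^{-d/2})$ linear spaces of signed measures, each of dimension at most $C\Lambda^{1+d/2}\tau^{-d/2}$, which depends only on $(d,M,\tau)$ and has the following property. For every density $p\le1$ and every $q\in\mathcal G(M)$, there are $E\in\mathfrak E$ and $e\in E$ with*
$$|pg-eg|\le C\operatorname{TV}(p,q)+C\Lambda MK\tau^{(d+7)/4}$$
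*whenever $K\ge1$, $\operatorname{supp}g\subset[0,1]^d$, $\|g\|_\infty\le1$ and $\operatorname{Lip}(g)\le K$.*

## 4 The Lower Bound

**Theorem 1.** *Let $d\ge3$ and $0<k<k_\star$. There is a density $p_\star$ such that $\varphi/2\le p_\star\le2\varphi$, the difference $p_\star-\varphi\in C^k$ is supported in $[0,1]^d$, and*
$$\mathcal E(p_\star,M)\ge M^{-k/\omega}(\log M)^{-C_{d,k}}$$
*for all sufficiently large $M$. It belongs to $\mathcal P_k(H)$ for $H\ge H_0(d)$. For integer $k$, it satisfies the LYZ conditions of order $k$ with $\kappa=1$.*

*Sketch of proof.* At every dyadic scale $1/K$, add to $\varphi$ a grid of $K^d$ bumps with random signs and height about $K^{-k}$. Take $\tau$ slightly larger than $K^{-2}$. The family $\mathfrak E$ is then too small to approximate these signs. Proposition 1 gives an error of about $K^{-k}$, provided that $M\ll K^2$ and $MK^{-k_\star}\ll K^{-k}$. These two conditions produce the minimum in $\omega$. ∎

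## 5 Matching Constructions

**Theorem 2.** *Let $d\ge1$, $k>0$ and $H\ge1$. There are $C,\varepsilon_0>0$ such that, for every $p\in\mathcal P_k(H)$ and $\varepsilon<\varepsilon_0$, either of the following conditions implies $\mathcal E(p,M)\le\varepsilon$:*

*(a) $M\ge\varepsilon^{-(k_\star-k)_+/k}\log^C(1/\varepsilon)$;*

*(b) $M\ge\varepsilon^{-2/k}\log^C(1/\varepsilon)$.*

*In case (a), a total time $\sum_jh_j=O(\log(1/\varepsilon))$ suffices.*

*Sketch of proof.* For (a), smooth $\log p$ at scale $1/K$ and reverse the OU diffusion of the resulting density. For (b), first undo Gaussian noise of variance about $K^{-2}$. A large dilation of the resulting law has a score of small path norm, so Langevin dynamics can sample it cheaply. One final step, of path norm $O(K^2)$, removes the dilation and restores the noise. ∎

For $d\ge3$, $k<k_\star$ and $H\ge H_0(d)$, the two theorems give
$$\sup_{p\in\mathcal P_k(H)}\mathcal E(p,M)=\widetilde\Theta\big(M^{-k/\omega}\big).$$

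**Remark 1.** Construction (b) uses a long time horizon and drifts that are not the OU scores of the data. Theorem 1 holds for every horizon.

## 6 Consequences for Estimation

**Corollary 1 (The last derivative is necessary).** *Let $d\ge3$. There is a density $p_\star$ satisfying the LYZ conditions of order $\lceil k_\star\rceil-1$ such that the following statements hold for any sequence $q_n\in\mathcal G(M_n)$.*

*(i) If $M_n\le(\log n)^A$, then $\operatorname{TV}(p_\star,q_n)\ge(\log n)^{-C_{d,A}}$ for all large $n$.*

*(ii) If $\operatorname{TV}(p_\star,q_n)=\widetilde O(n^{-(d+3)/(4d+6)})$, then, up to logarithmic factors,*
$$M_n\ge n^{\frac1{2d+3}}\quad(d\text{ odd}),\qquad M_n\ge n^{\frac{d+3}{(d+4)(4d+6)}}\quad(d\text{ even}).$$

*Proof.* Apply Theorem 1 with $k=\lceil k_\star\rceil-1$ and use that $\mathcal G(M)$ increases with $M$. The exponent $k/\omega$ equals $(d+3)/2$ for odd $d$ and $d+4$ for even $d$. ∎

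The corollary is deterministic, so it applies to every realization of every training procedure.

**Corollary 2 (Minimax risk under a budget).** *Let $d\ge3$, $0<k<k_\star$ and $H\ge H_0(d)$. For large $n$ and $M$,*
$$\inf_{\widehat q}\sup_{p\in\mathcal P_k(H)}\mathbb E\operatorname{TV}(p,\widehat q)=\widetilde\Theta\big(n^{-k/(2k+d)}\big)+\widetilde\Theta\big(M^{-k/\omega}\big),$$
*where $\widehat q$ ranges over $\mathcal G(M)$-valued estimators based on $n$ independent samples from $p$.*

In particular, the budgets in Corollary 1(ii) are also sufficient up to logarithms. The estimator used here is a minimum-distance estimator. We do not claim that DSM attains the bound.

## 7 Conclusion

In dimension at least three, polylogarithmic path norms give polynomial sampling accuracy over $\mathcal P_k(H)$ exactly when $k\ge(d+5)/2$. Below this threshold, additional neurons, steps and data cannot compensate for a small norm, and the error has the exact exponent $k/\omega$.

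The lower bound does not cover dimensions one and two, or samplers with noiseless steps. For $k<(d+1)/2$, our matching construction does not restrict the time horizon.

# Appendix

## A Proofs for Section 3

We begin with three elementary estimates. Put $D_t=X_t-x-W_t$ and $W^*=\sup_{[0,\tau]}|W|$. For two inputs to the same flow, let $\Delta_t=D_t(x,W)-D_t(x',W')$. By (2), $\operatorname{Lip}(b_s)\le1/(20\tau)$. The integral equation therefore gives
$$|\Delta_s-\Delta_r|\le\frac{|s-r|}{10\tau}\big(|x-x'|+\sup|W-W'|\big),\tag{4}$$
$$|D_s-D_r|\le CM|s-r|\,(1+|x|+W^*).\tag{5}$$

Next suppose that $W^*\le1$ and $Z_\tau\in[0,1]^d$. By (3) and linear growth, $S=\sup_{[0,\tau]}|Z|$ satisfies $S\le\sqrt d+2+(1+S)/10$, so $S<2d$. Hence, for any law of $Z_0$,
$$\mathbb P\big(Z_\tau\in[0,1]^d,\ Z_t\notin\Gamma\text{ for some }t\in[0,\tau]\big)\le\mathbb P(W^*>1)\le C\tau^{(d+7)/4}.\tag{6}$$

### Proof of Lemma 1

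Choose $\ell=2^{-I}\le1$ with $\eta^{2/(d+3)}\le\ell<2\eta^{2/(d+3)}$. Then $\ell\ge\sqrt\tau$.

**Step I: A common linear space.** Let $y_s(x)=X_s(x,0)$ be the flow without noise. For $0\le i\le I$, divide $\Gamma$ into $2^{id}$ equal cubes, and let $x_i$ be the center of the cube containing $x$. Put
$$U^i_s(x,W)=X_s(x,W)-y_s(x_i).$$
Let $\mathcal V$ be spanned by the functions $\mathbf 1_B$ and the coordinates of $\mathbf 1_BU^i_r$. Here $0\le i\le I$, $B$ is a cube of level $i$, and $r\in[0,\tau]$ is a multiple of $4^{i-I}\tau$. Since $d\ge3$,
$$\dim\mathcal V\le C\sum_{i\le I}2^{id}4^{I-i}\le C\ell^{-d}.$$

**Step II: Every neuron is within $C\ell^{3/2}$ of $\mathcal V$.** Fix $s$ and $\theta=(w,\beta)$. By (4) and (5), $y_s$ is bi-Lipschitz and $y_s(\Gamma)$ is bounded, with constants depending only on $d$. Therefore
$$\big|\{x\in\Gamma:|\theta\cdot\widetilde y_s(x)|\le u|w|\}\big|\le Cu\qquad(u>0).\tag{7}$$
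The set is empty when $w=0$.

Write $L=\theta\cdot\widetilde X_s$, $L_i=\theta\cdot\widetilde y_s(x_i)$, $\iota_i=\mathbf 1\{L_i>0\}$ and $\iota_{-1}=0$. Since $L=L_i+w\cdot U^i_s$ for each $i$,
$$\sigma(L)=\sum_{i=0}^I(\iota_i-\iota_{i-1})(L_i+w\cdot U^i_s)+\big(\sigma(L)-\iota_IL\big).\tag{8}$$

The last term vanishes unless $0$ lies between $L$ and $L_I$. In that case (4) bounds both $|L|$ and $|\theta\cdot\widetilde y_s(x)|$ by $C|w|(\ell+W^*)$. Integrating first in $x$ and using (7), the squared norm of this term is at most $C\,\mathbb E(\ell+W^*)^3\le C\ell^3$.

The function $\iota_i-\iota_{i-1}$ is constant on cubes of level $i$. For $i\ge1$, it vanishes unless $|\theta\cdot\widetilde y_s(x)|\le C2^{-i}|w|$. By (7), its support has measure at most $C2^{-i}$, which is also true for $i=0$.

Round $s$ down to a multiple $s_i$ of $4^{i-I}\tau$. By (4), uniformly in $x$,
$$\big(\mathbb E|U^i_s-U^i_{s_i}|^2\big)^{1/2}\le C2^{i-I}\sqrt\tau+C4^{i-I}(2^{-i}+\sqrt\tau)\le C\ell\,2^{i-I}.$$
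Replacing each $U^i_s$ by $U^i_{s_i}$ turns the sum in (8) into an element of $\mathcal V$. The change in norm is at most
$$C\sum_{i\le I}2^{-i/2}\ell\,2^{i-I}\le C\ell^{3/2}.$$

**Step III: Sampling the remainder.** Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. Each $U\in\mathcal A_X$ is the mean of a random signed neuron. Average $\ell^{-d}$ independent copies of the projection of this neuron. By Step II and the variance identity in Hilbert space, some realization is within $C\ell^{(d+3)/2}$ of $\Pi U$.

By (5), the neurons have norm at most $C$, and those with parameters $(\theta,s)$ and $(\theta',s')$ are within $C(|\theta-\theta'|+\sqrt{|s-s'|/\tau})$ of each other. They therefore have an $\ell^{(d+3)/2}$-net of size $C\ell^{-C}$. Rounding the sampled neurons to this net leaves at most $\exp(C\Lambda\ell^{-d})$ possible averages.

Finally, $U-\Pi U$ lies in a ball of radius $C$ in $\mathcal V$. This ball has an $\ell^{(d+3)/2}$-net of size at most $\exp(C\Lambda\ell^{-d})$. Combining the two nets proves the lemma. ∎

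### Proof of Lemma 2

Put $\eta=\tau^{(d+3)/4}$, $J=\lfloor\log_2(1/\eta)\rfloor$ and $\alpha=2d/(d+3)$. Since $d\ge3$, we have $\alpha\ge1$.

Fix $X'\in\mathcal X$. For any control and any dyadic interval $B\subset[0,\tau]$ of length $2^{-j}\tau$, each coordinate of $\int_Bb_s(X'_{\underline s})\,\mathrm ds$ belongs to $2M2^{-j}\tau\,\mathcal A_{X'}$. For $0\le j\le J$, apply Lemma 1 at accuracy $2^j\eta$. This divides the possible values into cells of diameter $CM\tau\eta$.

Classify controls by their cells for all these intervals and coordinates. The logarithm of the number of classes is at most
$$C\Lambda\sum_{j=0}^J2^j(2^j\eta)^{-\alpha}\le C\Lambda^2\tau^{-d/2}.$$
Every interval $[0,t]$ is a union of at most $J+1$ of these intervals and a remainder of length at most $2\eta\tau$. Hence, for two controls in one class, the integrals $\int_0^tb_s(X'_{\underline s})\,\mathrm ds$ differ in norm by at most $\epsilon:=C\Lambda M\tau\eta$, uniformly in $t$.

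Now let $\mathcal S\subset\mathcal X$ have diameter at most $\delta$, and choose $X'\in\mathcal S$. For $X\in\mathcal S$ with control $(b_s,\underline s)$,
$$\Big\|X_t-x-W_t-\int_0^tb_s(X'_{\underline s})\,\mathrm ds\Big\|\le\frac{\rho(X,X')}{20}\le\frac\delta{20}.$$
Thus $\mathcal S$ splits into at most $\exp(C\Lambda^2\tau^{-d/2})$ sets of diameter at most $\delta/2+\epsilon$.

By (5), $\mathcal X$ has diameter at most $CM\tau$. After $J$ rounds of splitting, all diameters are at most $CM\tau2^{-J}+2\epsilon\le C\epsilon$. The number of sets is at most $\exp(C\Lambda^3\tau^{-d/2})$. ∎

### Proof of Lemma 3

Start $Z'$ from $x'$ at time $s$ with noise $W$. Start $Z$ from $x$ with noise $W+\int u$. Until the paths meet, let $u$ point from $Z$ to $Z'$ and have length $2|x-x'|/(t-s)$. Afterwards let $u=0$.

Between jumps, the distance decreases at speed $|u|$. By (3), the jumps enlarge it by a total factor of at most $e^{1/10}<2$. Hence $Z_t=Z'_t$.

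Put $\mathsf R=\exp(-\int u\cdot\mathrm dW-\frac12\int|u|^2)$. Girsanov's theorem gives $Qg(x)=\mathbb E[\mathsf R\,g(Z'_t)]$. Since $\int|u|^2\le a$, we have $\mathbb E\mathsf R=1$ and $\mathbb E\mathsf R^2\le e^a$. Cauchy–Schwarz gives the first two inequalities.

Brownian motion preserves Lebesgue measure. A jump map $\mathrm{id}+v_jb_j$ is injective, with Jacobian at least $(1-\operatorname{Lip}(v_jb_j))^d$ almost everywhere. The third inequality follows from (3) by a change of variables. ∎

### Proof of Lemma 4

Let $\nu$ be the law of $Z_{-\tau}$, and tile $\mathbb R^d$ by cubes of side $\sqrt\tau$. Call a cube $B$ *heavy* if $\nu(B)>A\tau^{d/2}$, where $A$ is chosen below. Let $m$ be the total mass of the heavy cubes.

Start the process anywhere in a cube $B$. By (3), with probability at least $1/2$, the point $Z_\tau$ is within $C\sqrt\tau$ of the endpoint of the noiseless trajectory from the center of $B$. There are at most $m/(A\tau^{d/2})$ heavy cubes, so the union of their balls has volume at most $C_1m/A$. Since $p\le1$,
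$$m/2\le C_1m/A+\varepsilon.$$
Taking $A=4C_1$ gives $m\le4\varepsilon$.

Let $\nu'$ be the restriction of $\nu$ to the other cubes, and put $Q=Q_{-\tau,0}$. Lemma 3 yields
$$(\nu'Q|g|)^2\le e^{4d}\sum_B\nu'(B)\inf_BQ(g^2)\le e^{4d}A\int Q(g^2)\le C\int g^2.$$
Since $\mu=\nu Q$, the claim follows. ∎

### Proof of Lemma 5

Divide $[0,\tau]$ into $J=\lceil\frac{d+7}4\log_2(1/\tau)\rceil$ equal intervals, with kernels $Q_1,\dots,Q_J$. Put $S_i(x,\cdot)=\mathbf 1_\Gamma(x)Q_i(x,\cdot)$. By (6),
$$|\mu Q_{0,\tau}g-\mu S_1\cdots S_Jg|\le C\tau^{(d+7)/4}.$$

Partition $\Gamma$ into at most $C(J/\tau)^{d/2}$ cubes of diameter at most $\frac15\sqrt{\tau/J}$. For $x\in\Gamma$, let $R_i(x,\cdot)=Q_i(z,\cdot)$, where $z$ is the center of the cube containing $x$. Let $R_i(x,\cdot)=0$ outside $\Gamma$.

As an operator on signed measures, $R_i$ has rank at most $C(J/\tau)^{d/2}$. By Lemma 3, $S_i-R_i$ has operator norm at most $1/2$ for the variation norm. Now
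$$S_1\cdots S_J=\sum_{i=1}^J\Big(\prod_{l<i}(S_l-R_l)\Big)R_iS_{i+1}\cdots S_J+\prod_{l=1}^J(S_l-R_l).$$
The sum has rank at most $CJ(J/\tau)^{d/2}$, and the last product has norm at most $2^{-J}\le\tau^{(d+7)/4}$. Take $E$ to be the range of the sum. ∎

### Proof of Proposition 1

Choose one flow from each set in Lemma 2, and let $\mathfrak E$ consist of the corresponding spaces from Lemma 5.

Given $q$, write $q=\mu Q$, where $\mu$ is the law of $Z_0$ and $Q=Q_{0,\tau}$. Let $X$ be its flow. Let $X'$ be the representative of the set containing $X$, with kernel $Q'$.

Put $u=Qg-Q'g$. Then $\|u\|_\infty\le2$ and $\|u\|_{L^2(\Gamma)}\le K\rho(X,X')$. Outside $\Gamma$, (6) gives $|u|\le C\tau^{(d+7)/4}$. Applying Lemma 4 to $u\mathbf 1_\Gamma$, we obtain
$$|qg-\mu Q'g|\le8\operatorname{TV}(p,q)+C\Lambda MK\tau^{(d+7)/4}.$$
Apply Lemma 5 to $\mu Q'$ and use $|pg-qg|\le2\operatorname{TV}(p,q)$. ∎

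## B Proofs for Section 4

### Proof of Theorem 1

**Step I: The density.** Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$, $\|\psi\|_\infty\le1$ and $\operatorname{Lip}(\psi)\le1$. For $z\in\{0,\dots,2^j-1\}^d$, put $\psi_{j,z}(x)=\psi(2^jx-z)$. With independent uniform signs $\zeta_{j,z}$, define
$$p_\star=\varphi+c\sum_{j\ge1}j^{-2}2^{-jk}\sum_z\zeta_{j,z}\psi_{j,z}.$$
Level $j$ has $C^k$ norm $O(cj^{-2})$. For small $c=c(d,k)$, every realization is therefore a density with $\varphi/2\le p_\star\le2\varphi\le1$ and $\|\log(p_\star/\varphi)\|_{C^k}\le1$. It equals $\varphi$ outside $[0,1]^d$, so all the regularity and tail assertions follow.

**Step II: The signs avoid every space.** Fix a large $j$ and put
$$K=2^j,\qquad\tau=j^4K^{-2},\qquad M_j=j^{-(d+11)}K^\omega.$$
Condition (2) holds because $\omega\le2$. Let $\mathfrak E$ be the family in Proposition 1. Since $\Lambda\le Cj$, both $\log|\mathfrak E|$ and the dimensions of its members are $o(K^d)$.

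Equip $\mathbb R^{K^d}$ with the norm $|v|_*=K^{-d}\sum_z|v_z|$. For a signed measure $e$, let $\mathsf Te=(K^de\psi_{j,z})_z$. Then
$$\mathsf Tp_\star=a_j\zeta_j+u,\qquad a_j=c\|\psi\|_{L^2}^2\,j^{-2}K^{-k},$$
where $u$ depends only on the signs at other levels. Condition on those signs.

Consider an affine space of dimension $r$. Its points within $1/8$ of some sign vector have norm at most $9/8$. They admit a $1/8$-net of size at most $37^r$. If $|\zeta_j-v|_*\le1/4$ for a fixed $v$, then $\zeta_j$ differs from the sign vector of $v$ in at most a quarter of its coordinates. By Hoeffding's inequality, this has probability at most $e^{-K^d/8}$.

Take a union bound over the affine spaces $a_j^{-1}(\mathsf TE-u)$, $E\in\mathfrak E$. With probability at least $1-e^{-K^d/16}$,
$$|\mathsf Tp_\star-\mathsf Te|_*\ge a_j/8\qquad\text{for all }e\in\bigcup_{E\in\mathfrak E}E.\tag{9}$$
By Borel–Cantelli, almost every realization satisfies (9) for all large $j$. Fix such a realization.

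**Step III: Conclusion.** The left side of (9) equals $p_\star g-eg$ for some $g=\sum_z\pm\psi_{j,z}$. This function is admissible in Proposition 1. Hence every $q\in\mathcal G(M_j)$ satisfies
$$a_j/8\le C\operatorname{TV}(p_\star,q)+Cj^{d+8}M_jK^{-k_\star}\le C\operatorname{TV}(p_\star,q)+Cj^{-3}K^{-k},$$
where we used $\omega\le k_\star-k$. Thus $\mathcal E(p_\star,M_j)\ge c'j^{-2}2^{-jk}$ for large $j$.

Given a large $M$, take the least $j$ with $M_j\ge M$. Then $j\le C\log M$ and $2^{j\omega}\le CM(\log M)^{d+11}$. Since $\mathcal G(M)\subset\mathcal G(M_j)$, the theorem follows. ∎

## C Proofs for Section 5

We first record two standard facts. The first is a whole-space form of the Radon-transform embedding [OWSS20, MSX24].

**Lemma 6.** *If $R\ge1$ and $u\in C_c^\infty(\Omega_R)$, then $\|u\|_{\mathcal B}\le CR^2\|u\|_{H^{(d+3)/2}(\mathbb R^d)}$.*

*Proof.* Fourier inversion in polar coordinates gives $u(x)=\int_{\mathbb S^{d-1}}u_w(w\cdot x)\,\mathrm dw$, where $u_w$ has one-dimensional Fourier transform $c_d|r|^{d-1}\widehat u(rw)$. By Cauchy–Schwarz and Plancherel,
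$$\iint(1+|\beta|)|u_w''(\beta)|\,\mathrm d\beta\,\mathrm dw\le C\Big(\int\big\||r|^{d+1}\widehat u(rw)\big\|_{H^2(\mathrm dr)}^2\mathrm dw\Big)^{1/2}\le C\sum_{|\nu|\le2}\|x^\nu u\|_{H^{(d+3)/2}}.$$
The last sum is at most $CR^2\|u\|_{H^{(d+3)/2}}$. Both $u_w$ and $u_w'$ vanish at infinity, so $u_w(s)=\int\sigma(s-\beta)u_w''(\beta)\,\mathrm d\beta$. Normalizing $(w,-\beta)$ costs a factor of at most $1+|\beta|$. ∎

**Lemma 7.** *Let $f_t(x)$ be continuous on $[0,T]\times\mathbb R^d$ with $\|f_t\|_{\mathcal B}\le M$. Let*
$$\mathrm dY_t=(Y_t+2f_t(Y_t))\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad Y_0\sim\varphi.$$
*Then the law of $Y_T$ is a total-variation limit of laws in $\mathcal G(M)$ with total time $T$.*

*Proof.* Take a uniform grid with $N$ steps, and let $\underline t$ be the last grid time before $t$. Moving the representing measures to a fine net of $\mathbb S^d$ gives $\widehat f_t\in\mathcal F_M$ with $|\widehat f_t(x)-f_t(x)|\le(1+|x|)/N$.

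The sampler (1) solves the equation with $f_t(Y_t)$ replaced by $\widehat f_{\underline t}(Y_{\underline t})$. Both drifts have linear growth. Girsanov's theorem bounds the KL divergence between the output laws by
$$\mathbb E\int_0^T|f_t(Y_t)-\widehat f_{\underline t}(Y_{\underline t})|^2\,\mathrm dt.$$
This tends to zero by dominated convergence. ∎

### Proof of Theorem 2

Let $K=2^J$ be large and put $R=\log K$. Here $\widetilde O$ hides powers of $\log K$, uniformly over $\mathcal P_k(H)$. We obtain error $\widetilde O(K^{-k})$ with budget $\widetilde O(K^{(k_\star-k)_+})$ in (a), and with budget $O(K^2)$ in (b). Taking $K\asymp\varepsilon^{-1/k}\log^C(1/\varepsilon)$ then proves the theorem.

**Step I: Smoothing.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $\Omega_R$ and supported in $\Omega_{2R}$, obtained by dilating a fixed function. Let $\vartheta\in C_c^\infty(\Omega_1)$ have integral $1$ and vanishing moments of orders $1,\dots,\lceil k\rceil$. For $0\le j\le J$, put
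$$V_j=(\chi V)*2^{jd}\vartheta(2^j\cdot),\qquad F_j=e^{V_j}.$$
Taylor's formula gives
$$\|V_j-\chi V\|_\infty=\widetilde O(2^{-jk}),\qquad\|\partial^\nu V_j\|_\infty=\widetilde O(2^{j(|\nu|-k)_+}).$$
For nonnegative $r_i$ we have $\sum_i(r_i-k)_+\le(\sum_ir_i-k)_+$. The chain rule therefore yields
$$|\partial^\nu F_j|\le\widetilde O(2^{j(|\nu|-k)_+})\,F_j.\tag{10}$$

Let $F=F_J$, and let $\bar p$ be the density proportional to $\varphi F$. The function $\varphi e^{\chi V}$ equals $p$ on $\Omega_R$ and is at most $p+\varphi$ everywhere. Hence
$$\operatorname{TV}(p,\bar p)=\widetilde O(K^{-k}),\qquad\bar p\le2(p+\varphi).$$

**Step II: Part (a).** Let $\mathsf P_t$ be the OU semigroup. The forward marginal $\bar p_t$ is proportional to $\varphi\,\mathsf P_tF$. Put $U_{j,t}=\log\mathsf P_tF_j$, and set $U_{-1,t}=V_{-1}=0$.

Since $\partial^\nu\mathsf P_t=e^{-|\nu|t}\mathsf P_t\partial^\nu$, the function $\mathsf P_tF_j$ also satisfies (10). Positivity of $\mathsf P_t$ gives $\|U_{j,t}-U_{j-1,t}\|_\infty\le\|V_j-V_{j-1}\|_\infty$. Thus, uniformly in $t$,
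$$\|\partial^\nu U_{j,t}\|_\infty=\widetilde O(2^{j(|\nu|-k)_+}),\qquad\|U_{j,t}-U_{j-1,t}\|_\infty=\widetilde O(2^{-jk}).$$
Interpolating between $L^2$ and $H^r$, for an integer $r>\max\{k,k_\star\}$, gives
$$\|\chi(U_{j,t}-U_{j-1,t})\|_{H^{k_\star}}=\widetilde O(2^{j(k_\star-k)}).$$
Sum over $j$ and apply Lemma 6. The field $f_t=-\mathrm{id}+\nabla(\chi U_{J,t})$ then satisfies $\|f_t\|_{\mathcal B}=\widetilde O(K^{(k_\star-k)_+})$.

This field equals $\nabla\log\bar p_t$ on $\Omega_R$ and differs from it by $\widetilde O(K)$ elsewhere. Moreover, $\bar p_t(\Omega_R^c)\le Ce^{-R^2/C}$. Let $q$ be the terminal law in Lemma 7 for the fields $f_{T-t}$, with $T=k\log K$. Time reversal, Girsanov's theorem and the entropy decay of the OU process give
$$\operatorname{KL}(\bar p\|q)\le e^{-2T}\operatorname{KL}(\bar p\|\varphi)+\int_0^T\|f_t-\nabla\log\bar p_t\|_{L^2(\bar p_t)}^2\,\mathrm dt=\widetilde O(K^{-2k}).$$
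Pinsker's inequality and Lemma 7 prove (a).

**Step III: Positive deconvolution.** Put $\delta=K^{-2}$, $r=\lceil k/2\rceil$, $\mathcal L=\Delta-x\cdot\nabla$ and
$$G=\sum_{i=0}^{r-1}\frac{(-\delta\mathcal L)^iF}{i!}.$$
The function $F$ equals $1$ outside $\Omega_{2R+1}$. By (10),
$$|\delta^i\mathcal L^iF|\le\widetilde O(K^{-\min\{2i,k\}})F\qquad(1\le i\le r).$$
Hence $G\ge F/2$ and $\log G\in C_c^\infty$. Also $\int\varphi G=\int\varphi F$. The identity
$$\mathsf P_\delta G-F=\int_0^\delta\frac{(-s)^{r-1}}{(r-1)!}\,\mathsf P_s\mathcal L^rF\,\mathrm ds$$
shows that $\|\mathsf P_\delta G-F\|_{L^1(\varphi)}=\widetilde O(K^{-k})$.

Let $Y$ have density proportional to $\varphi G$, and let $\xi$ be an independent standard Gaussian vector. It follows that the law of
$$e^{-\delta}Y+\sqrt{1-e^{-2\delta}}\,\xi\tag{11}$$
is within $\widetilde O(K^{-k})$ of $p$.

**Step IV: Part (b).** The score $s=-\mathrm{id}+\nabla\log G$ of $Y$ has finite $\mathcal B$-norm by Lemma 6. For $\lambda\ge1$, the score of $\lambda Y$ is $s_\lambda=\lambda^{-1}s(\cdot/\lambda)$. Since $|(w/\lambda,\beta)|\le|(w,\beta)|$, its norm is at most $\|s\|_{\mathcal B}/\lambda$. Choose $\lambda$ so that this is at most $1$.

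Take $f=(s_\lambda-\mathrm{id})/2$, which has norm at most $2$. The equation in Lemma 7 becomes the Langevin diffusion for the law of $\lambda Y$. That law is a bounded perturbation of a Gaussian law, so it satisfies a logarithmic Sobolev inequality [HS87]. The diffusion therefore converges to it in total variation. Thus the law of $\lambda Y$ belongs to the closure of $\mathcal G(2)$.

Append one step with
$$e^{2h}-1=1-e^{-2\delta},\qquad f(x)=\frac{e^{-\delta}/\lambda-e^h}{2(e^h-1)}\,x.$$
This step sends $\lambda Y$ to (11). Since $h\asymp\delta$, its path norm is $O(K^2)$. ∎

## D Proofs for Section 6

### Proof of Corollary 2

**Lower bound.** Theorem 1 gives the term involving $M$. For the other term, take $K=2^j\asymp n^{1/(2k+d)}$ and consider the densities
$$\varphi+cK^{-k}\sum_z\zeta_z\psi_{j,z},\qquad\zeta_z=\pm1.$$
For small $c$, they belong to $\mathcal P_k(H)$. Changing one sign changes the density only on the corresponding cube. The $L^1$ distance is of order $K^{-k-d}$, and the squared Hellinger distance is $O(c^2/n)$. Assouad's lemma [Tsy09, Section 2.7] gives a risk of order at least $K^{-k}$.

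**Upper bound.** Put $R=\log(1/\varepsilon)$. The restrictions to $\Omega_R$ of the functions $V$ have a sup-norm $\varepsilon$-net of logarithmic size $\widetilde O(\varepsilon^{-d/k})$ [KT59]. By the tail condition, $\mathcal P_k(H)$ has a total-variation $C\varepsilon$-net $\mathcal N\subset\mathcal P_k(H)$ with $\log|\mathcal N|=\widetilde O(\varepsilon^{-d/k})$.

The minimum-distance estimator $\widehat p\in\mathcal N$ satisfies [DL01, Chapters 6–7]
$$\mathbb E\operatorname{TV}(p,\widehat p)\le3\min_{p'\in\mathcal N}\operatorname{TV}(p,p')+C\sqrt{\log(2|\mathcal N|)/n}.$$
Take $\varepsilon=n^{-k/(2k+d)}$. By Theorem 2, each member of $\mathcal N$ is within $\widetilde O(M^{-k/\omega})$ of a fixed member of $\mathcal G(M)$. Output the member assigned to $\widehat p$. ∎
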